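# Sharp Particle Approximation of Risk-Sensitive Mean-Field-Type Games with $L^\alpha$-norm Drifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well $n$ virtual particles approximate, on a finite horizon, a one-dimensional McKean–Vlasov dynamics whose drift is the $L^\alpha$-norm of an interaction kernel. Assume unit additive noise, i.i.d. initial states and a measurable kernel bounded by one. For every $0<\alpha<\infty$, the worst-case relative entropy between $k$ particles and their limit has exact order $k^2/n^2+kn^{-2/\alpha}$. For $\alpha>1$, a single smooth model has weak error $n^{-1/\alpha+o(1)}$. For Lipschitz coefficients and $\alpha\ge2$ we also find the optimal pathwise exponent under moment conditions. It shows that the rate $n^{-1/2}$ stated by Tembine (2015) fails under the hypotheses given there. Finally, for bounded costs that do not depend on the law and $\alpha>1$, feedback equilibria of the risk-sensitive game are $O(n^{-1/\alpha})$-equilibria of its particle version, and this exponent is optimal.

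## 1 Introduction

The dynamics of a mean-field-type game depend on the law of the state. In computations, this law is replaced by the empirical measure of $n$ virtual particles. Tembine [10] introduced risk-sensitive games with the drift

$$\bar b(t,x,m)=\Big(\int |b(t,x,y)|^\alpha\, m(dy)\Big)^{1/\alpha}.$$

Proposition 1 of [10] states that the pathwise particle error is $O(n^{-1/2})$ for all $\alpha\ge2$, provided the coefficients are Lipschitz and $|b|^{2\alpha}$ is integrable. The case $\alpha<1$ is left open there. We show that the true accuracy depends on $\alpha$, with changes of regime at $\alpha=1$ and $\alpha=2$.

### 1.1 On propagation of chaos

The *pathwise error* compares a particle with a coupled copy of the limit process. The *weak error* compares their expected costs. The *size of chaos* is the largest order of $k$ for which $k$ particles remain close, in total variation, to $k$ independent copies of the limit. For regular models these are of order $n^{-1/2}$, $n^{-1}$ and $n$.

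### 1.2 Related works on convergence rates

**Drifts linear in the measure.** The pathwise rate $n^{-1/2}$ comes from synchronous coupling [9]. Entropy bounds for the whole system [4] give $O(k/n)$ for the entropy of $k$ particles. Lacker [8] obtained $O(k^2/n^2)$ for bounded or Lipschitz kernels and proved optimality in a Gaussian example. His theorem contains our upper bound for $\alpha=1$.

**Drifts non-linear in the measure.** For smooth coefficients the weak error is $O(1/n)$ [2, 3]. Lacker [7] proved convergence in total variation when the squared drift error is controlled by relative entropy. Jabir [5] gave the total variation bound $O(\sqrt{k/n})$ under a sub-Gaussian condition, which holds for bounded kernels when $\alpha\le2$.

The closest result is due to Arnese and Lacker [1]. They prove the entropy bound $O(k^2/n^2)$ for drifts with six bounded derivatives in the state and the measure. They also show that it fails for a Wasserstein-Lipschitz drift in dimension $d>1$, through a quantization bound of order $n^{-2/d}$.

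### 1.3 $L^\alpha$-norm drifts: additional features

Suppose that $b(t,x,\cdot)$ is the indicator of a set of mass $1/(2n)$. The true drift is $(2n)^{-1/\alpha}$. With probability at least $1/2$, however, an independent sample of size $n$ misses the set, and the empirical drift is zero. All particles share this error, so it does not average out. It exceeds the usual bias when $\alpha>1$ and the usual fluctuations when $\alpha>2$. The proof in [10] uses a bound $O(n^{-1/2})$ for this sampling error, uniformly in time, and that is the step that fails.

For $\alpha>2$ the entropy of the whole system can diverge. With a merely measurable kernel, neither a bounded global entropy nor a Lipschitz coupling is then available for an upper bound.

### 1.4 Novelty and Contribution

For bounded measurable kernels and additive noise, Theorem 1 gives matching worst-case bounds for all $1\le k\le n$ and all $\alpha>0$.

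| Exponent | Entropy of $k$ particles | Total variation, $k=1$ | Size of chaos |
|---|---|---|---|
| $0<\alpha\le1$ | $k^2/n^2$ | $1/n$ | $n$ |
| $1<\alpha<2$ | $k^2/n^2+kn^{-2/\alpha}$ | $n^{-1/\alpha}$ | $n$ |
| $2\le\alpha<\infty$ | $kn^{-2/\alpha}$ | $n^{-1/\alpha}$ | $n^{2/\alpha}$ |

Thus the total variation bound $\sqrt{k/n}$ can be improved for $\alpha<2$, is exact for $\alpha=2$, and is false for $\alpha>2$. The extremal models in Theorem 1 depend on $(k,n)$. Theorem 2 shows that one fixed smooth model attains the exponents $1/\alpha$ and $2/\alpha$ in the last two columns. Proposition 2 replaces the pathwise estimate of [10], and Propositions 3 and 4 treat equilibria.

The main new tool is Lemma 2, a concentration inequality for the empirical $L^\alpha$-norm that tolerates arbitrary bounded adapted perturbations of the drifts. We combine it with three known ideas: a Girsanov transform acting on only some of the particles [6, 7], the entropy hierarchy of [8], and linearization of the drift inside that hierarchy [1].

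### 1.5 Structure of the paper

Section 2 contains the model, the main theorem and its lower bounds. Section 3 deals with games, Section 4 with the fixed example, and Section 5 concludes. The upper bounds are proved in the Appendix.

Throughout, $\gamma=\max(2,\alpha)$, $\langle m,\phi\rangle=\int\phi\,dm$, and $\|\cdot\|_q$ is the $L^q(\Omega)$-norm. We write $H$ for relative entropy and $d_{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. Unless stated otherwise, constants $c,C>0$ depend only on $\alpha$, the horizon and their subscripts.

We use two elementary facts. For $a,a'\in[0,1]$,

$$|a^{1/\alpha}-a'^{1/\alpha}|\le\tfrac\gamma\alpha|a^{1/\gamma}-a'^{1/\gamma}|\le\tfrac\gamma\alpha|\sqrt a-\sqrt{a'}|^{2/\gamma}.\tag{1}$$

If $S$ is a sum of independent $[0,1]$-valued variables, then

$$\mathbb P\big(|\sqrt S-\sqrt{ES}|\ge\lambda\big)\le2e^{-\lambda^2}.\tag{2}$$

This is Chernoff's bound together with $s\log(s/\mu)-s+\mu\ge(\sqrt s-\sqrt\mu)^2$.

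## 2 Virtual particles under one fixed strategy

Fix $T>0$ and $\alpha\in(0,\infty)$. A fixed feedback strategy can be absorbed into the kernel. The state equation is then

$$d\bar x(t)=\bar b(t,\bar x(t),m(t))\,dt+\sigma(t,\bar x(t))\,dB(t),\qquad m(t)=\mathcal L(\bar x(t)),\quad m(0)=m_0.\tag{3}$$

The virtual particles solve

$$dx_i(t)=\bar b(t,x_i(t),m_n(t))\,dt+\sigma(t,x_i(t))\,dB_i(t),\qquad m_n(t)=\frac1n\sum_{j=1}^n\delta_{x_j(t)}.\tag{4}$$

The initial states are i.i.d. with law $m_0$ and independent of the independent Brownian motions $B_i$. Let $P$ be the law of $\bar x$ on $[0,T]$, and $P_{k,n}$ that of $(x_1,\dots,x_k)$.

**Definition 1.** A model is *bounded* if $\sigma=1$ and $b$ is Borel with $|b|\le1$. The initial law is arbitrary.

### 2.1 Well-posedness of the state equation

**Proposition 1.** *In a bounded model, (3) and (4) have weak solutions that are unique in law.*

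*Proof.* See Appendix A.1. ∎

### 2.2 Main Result

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put

$$r_{k,n}=\frac kn+\frac{\sqrt k}{n^{1/\alpha}}.$$

**Theorem 1.** *Let $0<\alpha<\infty$ and $1\le k\le n$.*

*(a) Every bounded model satisfies*

$$H(P_{k,n}\,|\,P^{\otimes k})\le Cr_{k,n}^2,\qquad d_{TV}(P_{k,n},P^{\otimes k})\le\min(1,Cr_{k,n}).$$

*(b) There is a bounded model, depending on $(k,n)$, with $b(t,x,y)=\chi(y-R/2)$ and $m_0$ carried by $\{0,R\}$, for which*

$$H(P_{k,n}\,|\,P^{\otimes k})\ge c\,r_{k,n}^2,\qquad d_{TV}(P_{k,n},P^{\otimes k})\ge c\min(1,r_{k,n}).$$

*These lower bounds already hold for the marginals at time $T$.*

*Proof.* Part (a) is proved in Appendix A.3. We prove (b).

*Step 1: two distant clusters.* Let $x_i(0)=R\epsilon_i$, where the $\epsilon_i$ are independent Bernoulli variables of mean $p$. Put $K=\sum_{i\le n}\epsilon_i$ and

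$$Z_i=B_i(T)+T(K/n)^{1/\alpha},\qquad \bar Z_i=B_i(T)+Tp^{1/\alpha}.$$

Let $Q_n$ be the law of $(\epsilon_i,Z_i)_{i\le k}$ and $Q$ the law of $(\epsilon_i,\bar Z_i)_{i\le k}$.

Keep $n$ fixed and let $R\to\infty$. The drifts lie in $[0,1]$, so with probability tending to one no particle moves by more than $R/2-1$. On this event $\chi(x_i(t)-R/2)=\epsilon_i$ for all $i$ and $t$, and hence $x_i(T)=R\epsilon_i+Z_i$. In the same way, the drift in (3) tends to $p^{1/\alpha}$.

Apply the map $x\mapsto(1_{x>R/2},\,x-R1_{x>R/2})$ to each terminal state. The images of the two laws converge weakly to $Q_n$ and $Q$. Both $H$ and $d_{TV}$ decrease under measurable maps and are weakly lower semicontinuous. It therefore suffices to bound them for $(Q_n,Q)$ and then take $R$ large.

*Step 2: a rare cluster.* Suppose that $\sqrt k\,n^{-1/\alpha}>k/n$, which forces $\alpha>1$. Take $p=1/(2n)$ and put $\tau=\sqrt{kT}\,n^{-1/\alpha}$. Let $\Phi$ be the standard normal distribution function and $\Phi_0=\Phi-\frac12$. Let $A$ be the event that the $k$ displacements have a nonpositive sum. Then

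$$Q_n(A)=\tfrac12-E\Phi_0(\tau K^{1/\alpha}),\qquad Q(A)=\tfrac12-\Phi_0(2^{-1/\alpha}\tau).$$

The function $\Phi_0$ is increasing and concave on $[0,\infty)$, and $K$ is an integer. Hence $\Phi_0(\tau K^{1/\alpha})\le K\Phi_0(\tau)$ and $\Phi_0(2^{-1/\alpha}\tau)\ge2^{-1/\alpha}\Phi_0(\tau)$. Since $EK=\frac12$,

$$Q_n(A)-Q(A)\ge(2^{-1/\alpha}-\tfrac12)\Phi_0(\tau)\ge c\min(1,\tau).$$

Pinsker's inequality gives $H(Q_n|Q)\ge c\min(1,\tau^2)$. Moreover, $Q_n(A)\ge\frac12\mathbb P(K=0)\ge\frac14$ and $Q(A)\le e^{-c\tau^2}$. Thus

$$H(Q_n|Q)\ge Q_n(A)\log\frac1{Q(A)}-\log2\ge c\tau^2-\log2.$$

The two estimates together give $H(Q_n|Q)\ge c\tau^2$.

*Step 3: balanced clusters.* In the remaining case take $p=\frac12$. Put

$$S=\sum_{i\le k}(2\epsilon_i-1),\qquad S'=\sum_{i>k}(2\epsilon_i-1),\qquad w(s)=\sqrt{kT}\Big[\Big(\frac12+\frac s{2n}\Big)^{1/\alpha}-2^{-1/\alpha}\Big].$$

As a test function, take $\operatorname{sgn}(S)$ times the indicator that the $k$ displacements sum to more than $kT2^{-1/\alpha}$. Its mean under $Q$ is zero. By the symmetry of $S$, its mean under $Q_n$ is

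$$E\Big[1_{S>0}\big\{\Phi(w(S'+S))-\Phi(w(S'-S))\big\}\Big].$$

The integrand is nonnegative. The Paley–Zygmund and Chebyshev inequalities give

$$\mathbb P\big(\tfrac12\sqrt k\le S\le4\sqrt k\big)\ge\tfrac1{16},\qquad \mathbb P\big(0\le S'\le2\sqrt n\big)\ge\tfrac38.$$

These events are independent. On their intersection $|w(S'\pm S)|\le C$, and

$$w(S'+S)-w(S'-S)\ge w(S'+S)-w(S')\ge c\sqrt k\,S/n\ge ck/n.$$

Hence $d_{TV}(Q_n,Q)\ge ck/n$, and Pinsker's inequality gives the entropy bound. ∎

### 2.3 The pathwise rate for Lipschitz coefficients

We return to the setting of [10], where the noise may degenerate and the kernel may be unbounded. Let $\bar x_i$ solve (3) with the initial state and Brownian motion of $x_i$.

**Proposition 2.** *Let $\alpha\ge2$. Let $b$ and $\sigma$ be Borel and Lipschitz in the space variables, uniformly in time, with $b(\cdot,0,0)$ and $\sigma(\cdot,0)$ bounded. Assume one of the following:*

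- *$2\alpha\le q<\infty$ and $m_0$ has a finite moment of order $q$;*
- *$q=\infty$, $b$ is bounded, and $m_0$ has a finite moment of order $\alpha$.*

*Then, with a constant depending on the model,*

$$\Big\|\sup_{t\le T}|x_1(t)-\bar x_1(t)|\Big\|_\alpha\le Cn^{1/q-1/\alpha}.$$

*For every such $(\alpha,q)$ and every $\varepsilon>0$, some fixed model satisfying these assumptions has error at least $n^{1/q-1/\alpha-\varepsilon}$ for all large $n$, under every coupling.*

*Proof.* See Appendix A.4. ∎

Taking $q=2\alpha$ shows that the rate $n^{-1/2}$ in [10, Proposition 1] fails for every $\alpha\ge2$. Our example for finite $q$ has $\sigma=0$ and an unbounded kernel. For $\alpha>2$, Section 4 gives a counterexample with $\sigma=1$ and a smooth bounded kernel.

## 3 Mean-field-type games: one or more risk-sensitive players

Consider finitely many players. Player $l$ chooses a Borel feedback $u_l(t,x)$ with values in a Borel action set. The profile $u=(u_l)$ determines the kernel $b(t,x,y,u(t,x))$, where $b$ is Borel, $|b|\le1$ and $\sigma=1$. Player $l$ minimizes

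$$J_l(u)=\frac1{\theta_l}\log E\exp\Big(\theta_l\Big[\int_0^Tf_l\big(t,\bar x(t),u(t,\bar x(t))\big)dt+h_l(\bar x(T))\Big]\Big).$$

Here $\theta_l\ne0$, and $f_l,h_l$ are bounded Borel functions. The particle game has the same strategies. Its costs $J_{l,n}$ are obtained by replacing $\bar x$ with $x_1$.

**Proposition 3.** *With $C$ depending also on $\theta_l$ and the bounds of the costs,*

$$\max_l\sup_u|J_{l,n}(u)-J_l(u)|\le Cn^{-1/\max(1,\alpha)}.$$

*Every Nash equilibrium for $(J_l)$ is therefore a $2Cn^{-1/\max(1,\alpha)}$-Nash equilibrium for $(J_{l,n})$.*

*Proof.* Each profile defines a bounded model, however irregular the feedbacks are. The exponentiated cost is a function of the path that lies between two positive constants. Apply Theorem 1(a) with $k=1$. For the last assertion, use the estimate once at the equilibrium and once at the deviation. ∎

## 4 Virus spread above a threshold

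### 4.1 State dynamics

In the spirit of the application in [10], let $x_i$ be an infection index of host $i$. A host is contagious only when its index exceeds $1$. We take

$$b(t,x,y)=\psi(y):=e^{-1/(y-1)}1_{y>1},\qquad \sigma=1,\qquad m_0=\delta_0.\tag{5}$$

The kernel and all its derivatives are bounded. It depends neither on $n$ nor on $\alpha$.

### 4.2 The particles lag behind the mean field

**Theorem 2.** *Consider model (5), with $\alpha>1$ and any $T>0$.*

*(a) Let $\varphi\in C^2(\mathbb R)$ be nondecreasing and nonconstant, with $\varphi'$ and $\varphi''$ bounded. Then, as $n\to\infty$,*

$$E\varphi(\bar x(T))-E\varphi(x_1(T))=n^{-1/\alpha+o(1)}.$$

*In particular, $E|x_1(T)-\bar x(T)|\ge n^{-1/\alpha-o(1)}$ under every coupling.*

*(b) Let $\alpha>2$. Then $d_{TV}(P_{k,n},P^{\otimes k})$ tends to $0$ if $k=o(n^{2/\alpha})$. It tends to $1$ if $n^{2/\alpha+\varepsilon}\le k\le n$ for some fixed $\varepsilon>0$.*

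*Proof.* Put $g=\psi^\alpha$ and

$$F(t,a)=\big(Eg(B(t)+a)\big)^{1/\alpha},\qquad F_n(t,a)=\Big(\frac1n\sum_jg(B_j(t)+a)\Big)^{1/\alpha},\qquad Y_n=F_n-F.$$

Then $\bar x=B+a$ and $x_i=B_i+a_n$, where $\dot a=F(t,a)$, $\dot a_n=F_n(t,a_n)$ and $a(0)=a_n(0)=0$. Note that $0\le a(t)\le t$. Set $D=a_n-a$.

*Step 1: uniform smoothness.* On $(1,\infty)$, each derivative of $g$ is $g$ times a polynomial in $1/(y-1)$. Hence $|g^{(j)}|\le C_{j,\delta}\,g^{1-\delta}$ for $0<\delta<1$. By Jensen's inequality, $f(a)=\langle\nu,g(\cdot+a)\rangle$ satisfies the same bounds for every probability measure $\nu$.

Take $\delta=1/(2\alpha j)$. The chain rule gives, on $\{f>0\}$,

$$|(f^{1/\alpha})^{(j)}|\le C_j\sum_{l=1}^jf^{1/\alpha-l}f^{l(1-\delta)}\le C_jf^{1/(2\alpha)}.$$

The zero set of $f$ is empty or a half-line, and these derivatives vanish at its endpoint. So $F$ and $F_n$ are smooth in $a$, with deterministic bounds on every derivative that are uniform in $n$ and $t$.

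*Step 2: linearization.* By (1) and (2), $\|Y_n(t,a)\|_2\le Cn^{-1/\gamma}$ for every $(t,a)$. Gronwall's lemma then gives $\|D(t)\|_2\le Cn^{-1/\gamma}$. A finite difference formula of order $j$ and step $\tau$ yields

$$|\partial_aY_n(t,a)|\le C_j\Big(\tau^{-1}\sum_{l=0}^j|Y_n(t,a+l\tau)|+\tau^j\Big).$$

With $\tau^{j+1}=n^{-1/\gamma}$ we obtain $\|\partial_aY_n(t,a)\|_2\le C_jn^{-j/(\gamma(j+1))}$.

Since $\alpha>1$, we can fix $\kappa\in(1/\alpha,2/\gamma)$. Taylor's formula at $(t,a(t))$ reads

$$\dot D=Y_n+\partial_aF\,D+\partial_aY_n\,D+O(D^2).$$

For $j$ large, the last two terms have expectation $O(n^{-\kappa})$. Therefore

$$-ED(T)=\int_0^Te^{\int_s^T\partial_aF(t,a(t))dt}\,(F-EF_n)(s,a(s))\,ds+O(n^{-\kappa}).\tag{6}$$

The exponential is at least $1$ because $\psi$ is nondecreasing. Also $F-EF_n\ge0$ by Jensen's inequality.

*Step 3: the bias before the first crossing.* Fix $\eta>0$ and consider the interval

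$$W_n=\{s:\ (1+\eta)\log n\le1/(2s)\le(1+2\eta)\log n\}.$$

It has length $c_\eta/\log n$ and lies in $[0,\min(1,T)]$ for large $n$. For $s\in W_n$,

$$\mathbb P\big(F_n(s,a(s))>0\big)\le ne^{-(1-s)^2/(2s)}\le e\,n^{-\eta}.$$

Since $EF_n^\alpha=F^\alpha$, Hölder's inequality gives $EF_n\le(en^{-\eta})^{1-1/\alpha}F\le F/2$ at these points, for large $n$. On the other hand,

$$F(s,a(s))\ge\psi(1+\eta)\,\mathbb P\big(1+\eta<B(s)<1+2\eta\big)^{1/\alpha}\ge c_\eta n^{-(1+2\eta)^3/\alpha}.\tag{7}$$

Insert these bounds in (6). As $\eta$ is arbitrarily small and $\kappa>1/\alpha$, we get $-ED(T)\ge n^{-1/\alpha-o(1)}$.

*Step 4: test functions.* By Taylor's formula and exchangeability,

$$E\varphi(x_1(T))-E\varphi(\bar x(T))=E\Big[D(T)\,\frac1n\sum_j\varphi'(B_j(T)+a(T))\Big]+O(n^{-2/\gamma}).$$

The average has variance $O(1/n)$. So the right side equals

$$ED(T)\,E\varphi'(\bar x(T))+O(n^{-2/\gamma}),$$

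where $E\varphi'(\bar x(T))>0$. Taking $\varphi=\tanh$ and using Theorem 1(a) shows that $|ED(T)|\le Cn^{-1/\alpha}$. Together with Step 3 this proves (a). The statement on couplings is the case $\varphi(x)=x$.

*Step 5: the size of chaos.* The first part of (b) follows from Theorem 1(a). For the second, let $s_n$ be the right endpoint of $W_n$. By the reflection principle, with probability at least $1-n^{-\eta}$ no $B_j$ reaches $1$ before $s_n$. On this event $a_n(s_n)=0$.

By (7), however, $a(s_n)\ge c_\eta n^{-(1+2\eta)^3/\alpha}/\log n$. Hence $\sqrt k\,a(s_n)\to\infty$ if $\eta$ is small. Consider the event that the average of the $k$ states at time $s_n$ is at most $a(s_n)/2$. Its probability tends to $1$ under $P_{k,n}$ and to $0$ under $P^{\otimes k}$. ∎

### 4.3 Objectives

**Proposition 4.** *Let $\alpha>1$ and $\theta\ne0$. There is a fixed one-player game of the type in Section 3 with an optimal strategy that loses $n^{-1/\alpha+o(1)}$ against the optimum of the particle game.*

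*Proof.* Take the action set $\{0,1\}$, $m_0=\delta_0$, $f=0$ and $h=\tanh$. With $a$ as above, put $b(t,x,y,1)=\psi(y)$ and $b(t,x,y,0)=\dot a(t)$.

Under every feedback, $B+a$ solves (3). By Proposition 1, all strategies have the same cost $J$, so $u\equiv0$ is optimal. Its particle cost is exactly $J$. Theorem 2(a), applied to $\varphi=e^{\theta h}/\theta$, shows that $u\equiv1$ has particle cost $J-n^{-1/\alpha+o(1)}$. Proposition 3 bounds the loss from above. ∎

## 5 Concluding remarks

For bounded models with $\alpha>1$, a guaranteed weak accuracy $\varepsilon$ requires of order $\varepsilon^{-\alpha}$ virtual particles, and this many suffice. Smoothness of the kernel does not improve the exponent. The loss comes from contagious states that the mean field already sees but no particle has yet visited. For $\alpha<1$, the absence of a triangle inequality causes no loss in bounded models.

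We have not treated costs that depend on the law, interactions among three or more particles, or long horizons. The counterexamples concern the convergence rate in [10], not its existence result or its optimality equations.

## Appendix

## A Mean-field convergence

In A.1–A.3 the model is bounded, and $g=|b|^\alpha\in[0,1]$.

### A.1 A gradient bound and the state equation

The following gradient bound is of a standard type. We include a proof because the drift is only measurable.

**Lemma 1.** *Let $\beta(s,x)$ and $\phi(x)$ be Borel with values in $[0,1]$, and let $0<t\le T$. Let $v(s,x)$ be the expectation of $\phi$ at time $t$ for the diffusion with drift $\beta$ and unit noise started from $(s,x)$. There is a Borel function $z$ with*

$$|z(s,x)|\le C(t-s)^{-1/2}v(s,x)^{1-1/\gamma}\tag{8}$$

*and with the following property. If $dy=(\beta(s,y)+\delta(s))ds+dB$, where $\delta$ is bounded and progressively measurable, then on $[0,t]$*

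$$dv(s,y(s))=z(s,y(s))\,\big(\delta(s)\,ds+dB(s)\big).\tag{9}$$

*Proof.* Let $G_\tau$ be the heat semigroup and define $p>1$ by $p^{-2}=1-1/\gamma$. From $\partial_xG_\tau f(x)=\tau^{-1}E[B(\tau)f(x+B(\tau))]$ we get

$$|\partial_xG_\tau f|\le C\tau^{-1/2}(G_\tau|f|^p)^{1/p}.$$

Put $w(s)=G_{t-s}\phi$, $z_0=\partial_xw$ and $z_{l+1}(s)=\int_s^t\partial_xG_{r-s}(\beta z_l)(r)\,dr$. Since $G_{r-s}w(r)=w(s)$, induction gives

$$|z_l(s)|\le\frac{C^{l+1}(t-s)^{(l-1)/2}}{\Gamma((l+1)/2)}\,w(s)^{1/p}.$$

Thus $z=\sum_lz_l$ satisfies $|z|\le C(t-s)^{-1/2}w^{1/p}$. It is the space derivative of the bounded function

$$\tilde v(s)=w(s)+\int_s^tG_{r-s}(\beta z)(r)\,dr.$$

If $y$ is a Brownian motion and $f$ is bounded, then $d[G_{r-s}f(y(s))]=\partial_xG_{r-s}f(y(s))\,dy(s)$ on $[0,r]$. As $\int_0^t\sup_x|z(r,x)|dr<\infty$, the stochastic Fubini theorem gives

$$d\tilde v(s,y(s))=z(s,y(s))\,\big(dy(s)-\beta(s,y(s))\,ds\big).$$

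By Girsanov's theorem this identity persists when $y$ has any bounded drift. Taking the drift $\beta$ and an arbitrary starting point shows that $\tilde v=v$, and (9) follows.

Finally, the Girsanov density that removes $\beta$ has bounded moments. Hölder's inequality therefore gives $w\le Cv^{1/p}$, which proves (8). ∎

*Proof of Proposition 1.* For (4), use Girsanov's theorem. For (3), let $m^\beta(t)$ be the marginal law obtained from $m_0$ with a Borel drift $\beta\in[0,1]$. Solutions correspond to fixed points of

$$\mathcal T\beta(t,x)=\bar b(t,x,m^\beta(t)).$$

These drifts form a complete metric space for the norm $|\beta|_\lambda=\sup_{s,x}e^{-\lambda s}|\beta(s,x)|$.

Apply Lemma 1 to $\beta$ and $\phi=g(t,x,\cdot)$, with $y$ driven by another drift $\beta'$. By (8), (9) and Jensen's inequality, $V(s)=Ev(s,y(s))$ satisfies

$$|V'(s)|\le C(t-s)^{-1/2}V(s)^{1-1/\gamma}e^{\lambda s}|\beta-\beta'|_\lambda.$$

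Integrate the derivative of $(V+\varepsilon)^{1/\gamma}$, let $\varepsilon\to0$ and use (1). This gives $|\mathcal T\beta-\mathcal T\beta'|_\lambda\le C\lambda^{-1/2}|\beta-\beta'|_\lambda$. So $\mathcal T$ is a contraction for large $\lambda$. ∎

### A.2 Concentration of the empirical norm

From now on $\beta(s,x)=\bar b(s,x,m(s))$.

**Lemma 2.** *Let $dy_j=(\beta(s,y_j)+\delta_j(s))ds+dB_j$ for $j\le N$, with i.i.d. initial states of law $m_0$. The $B_j$ are independent Brownian motions in a common filtration, and the $\delta_j$ are bounded and progressively measurable. For $t\le T$ and Borel $\phi:\mathbb R\to[0,1]$,*

$$\Big|\Big(\sum_j\phi(y_j(t))\Big)^{1/\gamma}-\big(N\langle m(t),\phi\rangle\big)^{1/\gamma}\Big|\le\zeta+C\int_0^t\Big(\sum_j|\delta_j(s)|^\gamma\Big)^{1/\gamma}\frac{ds}{\sqrt{t-s}},\tag{10}$$

*where $\|\zeta\|_q\le C_q$ for every finite $q\ge1$. The constants do not depend on $N$, $t$, $\phi$ or the $\delta_j$.*

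*Proof.* For $v\in[0,1]^N$ put $\Sigma=4+\sum_jv_j$ and, for either sign,

$$\Lambda(v)=\pm\Sigma^{1/\gamma}-M,\qquad M=\frac{\sum_jv_j^2}{\Sigma}\in[0,1].$$

The bounded correction $M$ serves to absorb the quadratic variation. Since $\Sigma\ge4$ and $\gamma\ge2$,

$$|\partial_j\Lambda|=\Big|\pm\frac{\Sigma^{1/\gamma-1}}\gamma-\frac{2v_j-M}\Sigma\Big|\le\min\Big(\frac52\Sigma^{1/\gamma-1},\ \frac32\Sigma^{-1/2}\Big).$$

Also

$$\partial_j^2M=\frac2\Sigma-\frac{4v_j}{\Sigma^2}+\frac{2M}{\Sigma^2}\ge\frac1\Sigma,\qquad |\partial_j^2\Sigma^{1/\gamma}|\le\frac1{8\Sigma}.$$

Consequently,

$$\partial_j^2\Lambda+\tfrac13(\partial_j\Lambda)^2\le\Big(-\frac78+\frac34\Big)\frac1\Sigma\le0.\tag{11}$$

Now take $v_j(s)=v(s,y_j(s))$ and $z_j(s)=z(s,y_j(s))$ from Lemma 1. The processes $v_j$ have no cross-variation. By (9), (11) and Itô's formula,

$$\exp\frac13\Big(\Lambda(v(s))-\Lambda(v(0))-\int_0^s\sum_j\partial_j\Lambda\,z_j\delta_j\,dr\Big)$$

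is a nonnegative local supermartingale, and hence a supermartingale. By (8) and Hölder's inequality,

$$\Big|\sum_j\partial_j\Lambda\,z_j\delta_j\Big|\le\frac{C\,\Sigma^{1/\gamma-1}}{\sqrt{t-s}}\sum_jv_j^{1-1/\gamma}|\delta_j|\le\frac C{\sqrt{t-s}}\Big(\sum_j|\delta_j|^\gamma\Big)^{1/\gamma}.$$

Let $I$ be the integral of the right side over $[0,t]$. Markov's inequality, applied for both signs, gives

$$\mathbb P\big(|\Sigma(t)^{1/\gamma}-\Sigma(0)^{1/\gamma}|>I+1+\lambda\big)\le2e^{-\lambda/3}.$$

Here $\Sigma(t)=4+\sum_j\phi(y_j(t))$. The variable $S=\Sigma(0)-4$ is a sum of independent $[0,1]$-valued variables with $ES=N\langle m(t),\phi\rangle$.

The map $x\mapsto(4+x^2)^{1/\gamma}$ is $1$-Lipschitz, and $0\le(4+x)^{1/\gamma}-x^{1/\gamma}\le2$ for $x\ge0$. So the left side of (10) is at most

$$|\Sigma(t)^{1/\gamma}-\Sigma(0)^{1/\gamma}|+|\sqrt S-\sqrt{ES}|+4.$$

We conclude by (2). ∎

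We apply this to the particles. Define

$$\Delta_j(t)=\bar b(t,x_j(t),m_n(t))-\beta(t,x_j(t)),\qquad \phi_t=g(t,x_1(t),\cdot),\qquad \mu=\langle m(t),\phi_t\rangle.$$

For $J\subset\{1,\dots,n\}$, put

$$S_J=\sum_{j\in J}\phi_t(x_j(t)),\qquad \Xi_J(t)=\big|S_J^{1/\gamma}-(|J|\mu)^{1/\gamma}\big|.$$

**Lemma 3.** *For all $t\le T$, all $J$ and all finite $q\ge1$,*

$$\|\Xi_J(t)\|_q\le C_q,\qquad \|\Delta_1(t)\|_q\le C_qn^{-1/\gamma}.$$

*Proof.* We may assume $q\ge\gamma$. First let $1\notin J$. The function $\phi_t$ depends on $x_1$, so we must decouple that particle.

With respect to the product Wiener measure with initial law $m_0^{\otimes n}$, the law of the system has density $\prod_i\mathcal E_i$. Here $\mathcal E_i$ is the Girsanov exponential of the drift of $x_i$. Let $\mathbb P'$ have density $\prod_{i\ge2}\mathcal E_i$. Under $\mathbb P'$ the first particle is a Brownian motion, and $E'\mathcal E_1^2\le e^T$.

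For a frozen path $x_1$, the product $\prod_{i\ge2}\mathcal E_i$ is the Girsanov density of the remaining equations and has integral one. Hence, under $\mathbb P'$ and given the whole path $x_1$, the particles in $J$ satisfy Lemma 2 with $\delta_j=\Delta_j$ and the now deterministic function $\phi_t$.

Take for $\zeta$ the smallest nonnegative variable for which (10) holds. It is a function of the paths, and

$$E\zeta^q\le(E'\mathcal E_1^2)^{1/2}(E'\zeta^{2q})^{1/2}\le C_q.$$

Put $e(s)=n^{1/\gamma}\|\Delta_1(s)\|_q$. Minkowski's inequality and exchangeability give $\|(\sum_j|\Delta_j(s)|^\gamma)^{1/\gamma}\|_q\le e(s)$. Therefore

$$\|\Xi_J(t)\|_q\le C_q+C\int_0^t\frac{e(s)}{\sqrt{t-s}}\,ds.\tag{12}$$

Adding the index $1$ to $J$ changes $\Xi_J$ by at most $2$, so (12) holds for every $J$.

For $J=\{1,\dots,n\}$, (1) gives $e(t)\le C\|\Xi_J(t)\|_q$. The function $e$ is bounded for each $n$. Iterating (12) once and applying Gronwall's lemma yields $e\le C_q$. A further use of (12) bounds every $\Xi_J$. ∎

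### A.3 Proof of Theorem 1(a)

Let $\mathcal G_k(t)$ be generated by the first $k$ paths up to time $t$. Let $H_k(t)$ be the relative entropy of their law with respect to $P^{\otimes k}$ restricted to $[0,t]$. In the filtration $\mathcal G_k$, particle $i\le k$ has the bounded drift $\beta+E[\Delta_i|\mathcal G_k]$. Girsanov's theorem and exchangeability give, as in [8],

$$H_k(t)=\frac k2\int_0^t\big\|E[\Delta_1(s)\,|\,\mathcal G_k(s)]\big\|_2^2\,ds.\tag{13}$$

By Lemma 3, $H_k(T)\le Ckn^{-2/\gamma}$. This proves the entropy bound for $\alpha\ge2$.

Now let $\alpha<2$, so that $\gamma=2$ and $H_n\le C$. Put $\rho=1/\alpha>\frac12$ and $\varepsilon_n=n^{-\min(1,\rho)}$. Fix $t$ and $k<n$.

*Step 1: a truncated linearization.* Let $\mu_n=\langle m_n(t),\phi_t\rangle$, so that $\Delta_1=\mu_n^\rho-\mu^\rho$. Write

$$\Delta_1=\ell\,(\mu_n-\mu)+\mathcal R,\qquad \ell=\rho\mu^{\rho-1}1_{\mu\ge1/n}.$$

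Then $\ell\sqrt\mu\le\rho$ and $\ell/n\le\rho\varepsilon_n$. The variable $\Xi=\sqrt n\,|\sqrt{\mu_n}-\sqrt\mu|$ has bounded moments by Lemma 3.

If $\mu<1/n$, then $|\mathcal R|\le n^{-\rho}(1+\Xi)^{2\rho}$. If $\mu\ge1/n$, apply the inequality

$$|s^{2\rho}-1-\rho(s^2-1)|\le C(s-1)^2(1+s)^{(2\rho-2)_+},\qquad s\ge0,$$

to $s=\sqrt{\mu_n/\mu}$. This gives

$$|\mathcal R|\le C\mu^{-(1-\rho)_+}\,\Xi^2/n\le C\varepsilon_n\Xi^2.$$

Combining the two cases, $\|\mathcal R\|_2\le C\varepsilon_n$.

*Step 2: the linear term.* Let $J=\{2,\dots,k\}$ and $J'=\{k+1,\dots,n\}$. Then

$$\ell\,(\mu_n-\mu)=\frac\ell n\big(S_{\{1\}}-\mu\big)+\frac\ell n\big(S_J-|J|\mu\big)+\frac\ell n\big(S_{J'}-|J'|\mu\big).$$

The first term is bounded by $\rho\varepsilon_n$. For $s,N\ge0$ and $\xi=|\sqrt s-\sqrt{N\mu}|$ we have

$$\frac\ell n|s-N\mu|\le\frac\ell n\big(2\sqrt{N\mu}\,\xi+\xi^2\big)\le C\Big(\frac{\sqrt N}n\,\xi+\varepsilon_n\xi^2\Big).\tag{14}$$

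By (14) and Lemma 3, the second term has $L^2$-norm at most $C(\sqrt k/n+\varepsilon_n)$.

For the third term we condition first. Let $\nu$ be the conditional law of $x_{k+1}(t)$ given $\mathcal G_k(t)$. Apply (14) with $N=n-k$ and $s=E[S_{J'}|\mathcal G_k(t)]=N\langle\nu,\phi_t\rangle$. There are two bounds on the resulting $\xi$:

$$\xi^2\le N\int\big(\sqrt{d\nu}-\sqrt{dm(t)}\big)^2\le NH(\nu\,|\,m(t)),\qquad \xi^2\le E[\Xi_{J'}^2\,|\,\mathcal G_k(t)].$$

The first uses the triangle inequality in $L^2$ and $0\le\phi_t\le1$. The second uses the convexity of $s\mapsto(\sqrt s-\sqrt{N\mu})^2$. We apply the first to the term $\xi$ in (14) and the second to the term $\xi^2$.

The chain rule and the data processing inequality give $EH(\nu|m(t))\le H_{k+1}(t)-H_k(t)$. Collecting terms in (13), we find for almost every $t$

$$H_k'\le Ca_k+Ck(H_{k+1}-H_k),\qquad a_k=\frac{k^2}{n^2}+k\varepsilon_n^2.$$

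*Step 3: the hierarchy.* Fix this constant $C\ge1$, large enough that also $H_n\le C$. Since $k(a_{k+1}-a_k)\le3a_k$, the functions $\hat H_k(t)=Ce^{4Ct}a_k$ satisfy the reverse inequality. Moreover $H_n\le\hat H_n$ and $H_k(0)=0$.

If $H_{k+1}\le\hat H_{k+1}$, then $(H_k-\hat H_k)'\le-Ck(H_k-\hat H_k)$, and so $H_k\le\hat H_k$. By backward induction this holds for all $k$. As $a_k\le2r_{k,n}^2$, the entropy bound follows. For every $\alpha$, the total variation bound follows from Pinsker's inequality. ∎

### A.4 Pathwise convergence: proof of Proposition 2

Constants here may depend on the model.

*Upper bound.* By Minkowski's inequality, $\bar b$ is Lipschitz in $x$ and in $m$ for the Wasserstein distance of order $\alpha$. So (3) and (4) are strongly well posed, and the assumed moments remain bounded on $[0,T]$.

Let $\bar m_n$ be the empirical measure of the $\bar x_j$. Minkowski's inequality also gives

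$$\|\bar b(t,x_1,m_n)-\bar b(t,\bar x_1,\bar m_n)\|_\alpha\le C\|x_1(t)-\bar x_1(t)\|_\alpha.$$

By the Burkholder–Davis–Gundy and Gronwall inequalities, it remains to bound $\|\bar b(t,\bar x_1,\bar m_n)-\bar b(t,\bar x_1,m)\|_\alpha$ uniformly in $t$.

Replace the atom $\bar x_1$ of $\bar m_n$ by a further independent copy. This changes the drift by at most $Cn^{-1/\alpha}$ in $L^\alpha$. Now condition on $\bar x_1(t)$. The new drift is $U^{1/\alpha}$, where $U$ is an average of $n$ independent copies of $\xi=|b(t,\bar x_1,\bar x_2)|^\alpha$.

Under the conditional law, put $\mu=E\xi$, $r=q/\alpha\ge2$ and $M=\|\xi\|_r$. We may assume $\mu>0$. Since $\alpha\ge2$,

$$E|U^{1/\alpha}-\mu^{1/\alpha}|^\alpha\le E(\sqrt U-\sqrt\mu)^2\le\min\Big(2\mu,\frac{E\xi^2}{n\mu}\Big).$$

Hölder's inequality gives $E\xi^2\le\mu^{(r-2)/(r-1)}M^{r/(r-1)}$, to be read as $\mu M$ if $r=\infty$. The minimum is at most the geometric mean of its two entries with weights $1/r$ and $1-1/r$. It is therefore at most $2Mn^{1/r-1}$. Finally, average over $\bar x_1(t)$, using $EM\le C$, and take the $\alpha$-th root.

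*Lower bound.* For $q=\infty$, use Theorem 2(a). For finite $q$, choose $q'>q$ and take

$$\sigma=0,\qquad b(t,x,y)=(y-e^{1/t})_+,\qquad m_0((r,\infty))=r^{-q'}\quad(r\ge1),$$

with $b=0$ at $t=0$. Put $r_n=(2n)^{1/q'}$ and $t_n=1/\log r_n$. With probability at least $\frac12$, all particles start below $r_n$. None of them then moves before time $t_n$.

The limit process is $\bar x(t)=\bar x(0)+a(t)$, with $a$ deterministic and nondecreasing. Writing $r=e^{1/t}$, we have

$$\dot a(t)\ge r\,m_0((2r,\infty))^{1/\alpha}=r(2r)^{-q'/\alpha}.$$

Integrating over the times at which $r\in[r_n,er_n]$ gives

$$a(t_n)\ge c\,n^{1/q'-1/\alpha}(\log n)^{-2}.$$

Compare the increments of the two processes on $[0,t_n]$. Under any coupling, and for $n$ so large that $t_n\le T$,

$$E\sup_{t\le T}|x_1(t)-\bar x(t)|\ge a(t_n)/4.$$

Taking $q'$ close enough to $q$ completes the proof. ∎
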